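# A SHARED BUDGET FOR FORGETTING: THE RETENTION THRESHOLD OF SIGREG IN JEPA WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A joint-embedding predictive architecture (JEPA) with a trainable target gives less latent variance to factors that are harder to predict. Anonymous (2027) computed this attenuation for a linear encoder, independent Gaussian factors and a covariance penalty, leaving open the threshold for SIGReg, the regulariser used in their experiments. We determine that threshold. A feature with innovation $q$ receives variance proportional to $(1-q/\tau)_+$, where $\tau$ solves $\sum_i(\tau-q_i)_+=2\kappa\lambda$, $\lambda$ is the regulariser weight and $\kappa$ is explicit. The result covers arbitrary measurable encoders and nonlinear, non-Gaussian, coupled dynamics. It assumes a large effective dimension, a fourth-moment condition on the retained features, and a spectral gap when latent width limits retention. The Gram kernel of every near-optimal encoder then differs from the closed form by an amount bounded independently of all dimensions, and the optimal loss is determined at the best possible rate. A weaker version needs no gap. For linear encoders of independent Gaussian factors, the cutoff is exact factor by factor.

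## 1 INTRODUCTION

Whether a world model keeps a variable depends on what else it could keep. LeWorldModel trains an encoder and a predictor together (Maes et al., 2026). It prevents collapse with SIGReg, which compares random projections of the latent with a standard Gaussian (Balestriero & LeCun, 2025). Planning uses latent distances, so the variance that training gives a variable is also its weight in the planning cost.

Anonymous (2027, Prop. 5) solve a model of this process. With a linear encoder, independent Gaussian factors, matched dimensions and a quadratic covariance penalty, a factor of innovation $q$ retains variance $(1-q/(2\lambda))_+$. For SIGReg they report numerical evidence of the same ordering. Two of their observations fall outside the formula: retained variances can exceed one, and the empirical threshold changes with the backbone.

SIGReg is harder to analyse because it depends on the whole latent distribution. A nonlinear encoder can vary its norm with the state, form clusters or send rare observations far from the origin. An expansion around Gaussian latents does not rule out these alternatives. We prove a lower bound on SIGReg that assumes nothing about the shape of the latent distribution, and match it with an explicit encoder.

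The paper contributes three results:

- **A retention law for SIGReg** (§2), valid over nonlinear encoders and dependent factors, with a dimension-free error and a consequence for planning distances.
- **A version without a spectral gap** (§2), whose lower bound also needs no moment condition.
- **An exact cutoff in the linear-Gaussian model** (§3), together with a description of what changes when nonlinear encoders are admitted.

## 2 How SIGReg divides variance among features

**Setting.** Let $(o_t,a_t)$ be a stationary process of observations and actions, with $o_t\sim\pi$ on a standard Borel space. The latent $z_t\in\mathbb R^D$ is a square-integrable function of $o_t$. With an optimal predictor, the objective is

$$\mathcal L=\tfrac1D\,\mathbb E\big|z_{t+1}-\mathbb E[z_{t+1}\mid z_{\le t},a_{\le t}]\big|^2+\lambda\mathcal R,\qquad 
\mathcal R=\int\mathbb E_\theta\Big|\mathbb E e^{i\omega\theta\cdot z}-(1+\alpha)e^{-\omega^2/2}\Big|^2w(d\omega).\tag{1}$$

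Here $\lambda>0$ and $\theta$ is uniform on the unit sphere. The window $w$ is a finite measure on $(0,\infty)$ with all moments finite and at least two support points. Gaussian windows and finite quadratures both qualify.

Population SIGReg has $\alpha=0$. For $N$ independent samples, the expectation of the usual statistic, which carries a factor $N$, equals $(N-1)\mathcal R$ plus a constant, with $\alpha=1/(N-1)$. A batch weight $\lambda_0$ therefore corresponds to $\lambda=(N-1)\lambda_0$. Put

$$\kappa=\frac{D}{2(D+2)}\int\omega^4e^{-\omega^2}w(d\omega).$$

**Innovation modes.** Each latent coordinate is a constant plus an element of a closed space $\mathcal H\ne\{0\}$ of centred functions in $L^2(\pi)$. This covers linear encoders, linear heads on a fixed backbone and, when $\mathcal H$ contains every centred function, all measurable encoders. Define the *innovation operator* $0\le\mathcal Q\le I$ on $\mathcal H$ by

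$$\langle f,\mathcal Qf\rangle=\mathbb E\operatorname{Var}\big(f(o_{t+1})\mid o_{\le t},a_{\le t}\big),$$

and extend it by zero on constants.

Assume that its spectrum on $\mathcal H$ begins with eigenvalues $q_1\le\dots\le q_D$, with orthonormal eigenfunctions $f_i$, called *modes*. Let $q_{D+1}\ge q_D$ be the bottom of the remaining spectrum. For $i>\dim\mathcal H$, set $q_i=\infty$ and $f_i=0$, and omit $i$ from sums.

**The cutoff.** Define $\tau$, the weights $v_i^\star$ and the *effective dimension* $d$ by

$$\sum_{i\le D}(\tau-q_i)_+=2\kappa\lambda,\qquad v_i^\star=\Big(1-\frac{q_i}{\tau}\Big)_+\ \ (i\le D),\qquad d=\sum_{i\le D}v_i^\star=\frac{2\kappa\lambda}{\tau}.\tag{2}$$

Let $r$ count the positive weights, so that $d\le r\le D$. Since innovations are at most one,

$$\frac1d\le\frac1{2\kappa\lambda}+\frac1{\min(D,\dim\mathcal H)}.$$

Thus $d$ is large whenever $\lambda$, $D$ and $\dim\mathcal H$ are large, with no relation required between them.

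Write every latent as $z=\sqrt{D/d}\,\phi(o)$, which is only a change of units. Let $G_\phi$ be the operator on $L^2(\pi)$ with Gram kernel $\phi(o)\cdot\phi(o')$. The variance that $\phi$ gives to a centred unit-norm function $f$ is $\langle f,G_\phi f\rangle=|\mathbb E[f\phi]|^2$. We denote it by $v_i(\phi)$ when $f=f_i$. The candidate solution is

$$\phi^\star=\big(\sqrt{v_i^\star}f_i\big)_{i\le D},\qquad G^\star=G_{\phi^\star},\qquad 
\mathcal L^\star=\frac{\tau}{2d}\Big(2d-\sum_iv_i^{\star2}-\frac{d^2}{D}\Big).\tag{3}$$

**Conditions.** Fix $K\ge2$. Throughout, $c,C,d_0$ are positive constants depending only on $K$ and $w$. We always assume $d\ge d_0$ and $0\le\alpha\le K/d$. The main result uses three further conditions.

- **(M) Moments.** $\operatorname{Var}\big(\sum_{i,j\le r}B_{ij}f_if_j\big)\le K\|B\|_F^2$ for every symmetric $B$.
- **(G) Gap.** Either $q_{D+1}\ge\tau$, or $q_{D+1}-q_D\ge(\tau-q_D)/K$.
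- **(S) Sufficiency.** $\phi^\star$ is an $L^2$-limit of admissible encoders that are *predictively sufficient*: $\mathbb E[z_{t+1}\mid z_{\le t},a_{\le t}]=\mathbb E[z_{t+1}\mid o_{\le t},a_{\le t}]$.

Condition (M) is the second-order correlation condition of Bobkov et al. (2020). It concerns the retained modes and places no restriction on competing encoders. It holds for independent modes with bounded fourth moments, and for dependent modes whose joint law has a bounded Poincaré constant. It passes to any orthonormal system in their span.

Condition (G) is automatic unless more than $D$ modes lie below $\tau$. No gap is required at $\tau$ itself.

Condition (S) always holds for the class of all measurable encoders. It also holds for linear encoders of an observation in $\mathbb R^n$ with $n\le D$, under any dynamics. Proofs are in Appendix A.

**Proposition 1** (Retention under SIGReg)**.** *Assume (M) and (G).*

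*(a) Every admissible encoder has $\mathcal L\ge\mathcal L^\star-C\tau/d$.*

*(b) Under (S), $\inf\mathcal L\le\mathcal L^\star+C\tau/d$.*

*(c) If $\mathcal L(\phi)\le\mathcal L^\star+s\tau/d$ with $1\le s\le d$, then*

$$\|G_\phi-G^\star\|_{\rm HS}\le Cs,\qquad\big|\mathbb E|\phi|^2-d\big|\le Cs,\qquad\min_{O\in O(D)}\mathbb E|\phi-O\phi^\star|^2\le C(\sqrt{rs}+s).\tag{4}$$

*The order $\tau/d$ in (a) cannot be improved.*

Under the three conditions, every encoder within $\tau/d$ of the infimum therefore satisfies

$$\sum_i\big(v_i(\phi)-v_i^\star\big)^2\le C.$$

The sum may run over any orthonormal extension of the modes, with $v_i^\star=0$ for $i>r$. At most $C/\varepsilon^2$ modes can miss their predicted variance by $\varepsilon$, however many modes there are.

The profile in (2) is that of Anonymous (2027), with $\tau$ in place of $2\lambda$. Since $\tau$ increases with $\lambda$, their ordering and their monotonicity of normalised prediction error apply to $v^\star$. SIGReg differs in two respects. Adding predictable modes lowers the cutoff for all the others. The factor $D/d$ also transfers suppressed variance to the surviving modes, whose latent variance can exceed one.

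**Corollary 1** (Planning distance)**.** *In the setting of Prop. 1(c), let $(o,o_g)$ have any joint law with both marginals $\pi$, and let $z,z_g$ be their latents. Then*

$$\mathbb E\bigg[\frac{|z-z_g|}{\sqrt D}-\Big(\frac1d\sum_iv_i^\star\big(f_i(o)-f_i(o_g)\big)^2\Big)^{1/2}\bigg]^2\le C\,\frac{\sqrt{rs}+s}{d}.$$

Without a gap, nearly tied modes can replace one another. One can still determine how much variance goes to each level of innovation.

**Proposition 2** (Retention without a gap)**.** *Admit all measurable encoders, let $\pi$ be atomless, and let $D/K\le\lambda\le KD$. Assume neither (M) nor (G).*

*(a) Every encoder has $\mathcal L\ge\mathcal L^\star-CD^{-1/3}$.*

*(b) If $\mathbb Ef^4\le K$ for every unit-norm $f$ in the span of $f_1,\dots,f_r$, then*

$$\inf\mathcal L\le\mathcal L^\star+C(\sigma_\star+D^{-1/2}),\qquad\sigma_\star^2=\operatorname{Var}\big(|\phi^\star|^2/d\big).$$

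*(c) If $\mathcal L(\phi)\le\mathcal L^\star+\delta\tau$ with $D^{-1/3}\le\delta\le1$, then every 1-Lipschitz $\chi$ with $\chi(0)=0$ satisfies*

$$\frac1d\Big|\operatorname{tr}\big(\chi(\mathcal Q)G_\phi\big)-\sum_iv_i^\star\chi(q_i)\Big|\le C\sqrt\delta.$$

When $\mathcal Q$ has an eigenbasis, the trace in (c) is $\sum_iv_i(\phi)\chi(q_i)$.

## 3 Linear-Gaussian worlds: exact cutoffs and nonlinear features

**The model.** Let $o_t=x_t\sim\mathcal N(0,I_n)$ be stationary, with $x_{t+1}=Ax_t+Ba_t+\epsilon_t$. Actions and noise are centred Gaussian, independent of each other and of the past. Let $p_1\le\dots\le p_n$ be the eigenvalues of $Q=\operatorname{Cov}\epsilon_t$, and use an eigenbasis of $Q$ as coordinates. The factors are *independent* if this basis can be chosen to diagonalise $A$ as well. For linear encoders the modes are the coordinates, with $q_i=p_i$.

**Proposition 3** (Exact cutoff for linear encoders)**.** *Assume independent factors and $n\le D$. The objective (1) attains its minimum over linear encoders $\phi=Wx$. For each minimiser, $W^\top W=\operatorname{diag}(v_1,\dots,v_n)$, and there is $\tau'$ with $|\tau'/\tau-1|\le C/d$ such that*

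$$v_i=0\iff p_i\ge\tau',\qquad\max_i\Big|v_i-\Big(1-\frac{p_i}{\tau}\Big)_+\Big|\le\frac Cd.$$

For $n=D$, this is the model of Anonymous (2027, Prop. 5) with SIGReg in place of the covariance penalty.

**Proposition 4** (Nonlinear encoders with coupled dynamics)**.** *Admit all measurable encoders, do not assume independent factors, and put $\bar p=2p_1-p_1^2$.*

*(a) If $n\le D$ and the cutoff computed from $p_1,\dots,p_n$ is at most $\bar p$, then (M), (G) and (S) hold. Proposition 1 applies with that cutoff and a linear $\phi^\star$.*

*(b) Let $n=D$ and $D/K\le\lambda\le KD$. Suppose that $p_k\in[1/K,1-1/K]$ and $1/(KD)\le p_{k+1}-p_k\le K/D$. Then every encoder within $D^{-1/4}$ of the infimum satisfies*

$$\frac1d\sum_k(p_k-\bar p)_+\,\big|\mathbb E[x_k\phi]\big|^2\le CD^{-1/8}.$$

In (b), factors a fixed distance above $\bar p$ receive a vanishing share of variance at every fixed ratio $\lambda/D$. Products of more predictable factors take their place. By contrast, the linear solution keeps every factor once $\lambda/D$ is large.

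**Comparison with a reported experiment.** Anonymous (2027, App. E) train an eight-factor linear model with SIGReg at $\lambda_0=0.1$ and $N=128$. With the window $w(d\omega)=2e^{-\omega^2/2}d\omega$, equation (2) gives $\tau\approx0.81$ without fitted parameters.

| factor | innovation | predicted variance $Dv_i^\star/d$ | reported variance |
|---|---|---|---|
| planar object | 0.0975 | 1.16 | 1.08 |
| contact | 0.36 | 0.73 | 0.73 |
| noise | 1 | 0 | 0.18 |

This comparison is only illustrative, since our bounds do not certify accuracy at $D=8$.

## 4 Related work

The starting point is Proposition 5 of Anonymous (2027). Spectral solutions of covariance-regularised objectives appear earlier in Balestriero & LeCun (2022). Ren et al. (2026) study linear world models in which modes compete for too few latent coordinates. The competition in (2) persists when coordinates are plentiful. The equation itself has the classical water-filling form.

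Two analyses of SIGReg are closest. Kang et al. (2026) minimise prediction error plus expected SIGReg over square linear encoders in a Gaussian world. They prove convergence to a whitened solution as the noise vanishes, a regime in which no factor is discarded. Das & Chaudhari (2026) expand expected SIGReg to second order for Gaussian latents, and show that alignment couples latent norms with directions. The covariance term in our estimates is thus known for Gaussian latents. We add the lower bound for arbitrary latents, the control of the norm–direction coupling, and the resulting threshold.

Klindt et al. (2026) and Zhang et al. (2026) study identifiability for nonlinear encoders under a Gaussian constraint on the latent. Balestriero & LeCun (2026) relate JEPA encoders to spectral embeddings. Our question concerns the unequal variances that a finite weight produces. The displacement of fast factors by nonlinear functions of slow ones is known from slow feature analysis (Sprekeler et al., 2014), and Prop. 4(b) quantifies it for (1).

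Thin shells and near-orthogonality govern Gaussian projections (Diaconis & Freedman, 1984). Our upper bound adapts the higher-order spherical Poincaré method of Bobkov et al. (2020). Zhao et al. (2026) use spherical harmonics to compare a Gaussian regulariser with contrastive objectives.

## 5 Discussion and limitations

SIGReg sets a common cutoff through the whole innovation spectrum. This offers an explanation for thresholds that vary across backbones, although we have not measured the spectra of those backbones.

The results concern global near-minimisers with optimal predictors, and do not show that training reaches them. They require large $d$, and the constants are not computed. The Gram bound is informative when $\sum_iv_i^{\star2}$ is large. Condition (M) can fail when many modes are functions of a few variables. If $\sigma_\star$ is also large, we prove no matching upper bound.

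For nonlinear encoders, a bounded number of modes may deviate from (2), and exact removal is proved only in Prop. 3. Small variance does not imply that a nonlinear probe fails: the encoders used to verify (S) store information at arbitrarily small amplitude.

## A PROOFS

**Notation.** The norm $\|\cdot\|$ is that of $L^2(\pi)$, and $\|\cdot\|_1$ is the trace norm. Operators act on vector functions coordinatewise, so $\langle\phi,T\phi\rangle=\operatorname{tr}(TG_\phi)$. The matrix $\Sigma_\phi=\mathbb E\phi\phi^\top$ has the same nonzero eigenvalues as $G_\phi$. Write $M^\circ=M-(\operatorname{tr}M/D)I$.

Let $\mathcal E(\phi)=\mathbb E|\phi(o_{t+1})-\mathbb E[\phi(o_{t+1})\mid o_{\le t},a_{\le t}]|^2$. Conditioning on more information cannot increase prediction error, and $\lambda=\tau d/(2\kappa)$. Hence

$$\frac{2d}{\tau}\mathcal L\ge\frac2\tau\mathcal E(\phi)+\frac{d^2}{\kappa}\mathcal R,\tag{5}$$

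with equality for predictively sufficient encoders.

Let $G\ge0$ have rank at most $D$ and eigenvalues $g_1\ge g_2\ge\cdots$. Let $H$ be bounded and self-adjoint, with max–min values $h_1\ge h_2\ge\cdots$. Ky Fan's principle and summation by parts give $\operatorname{tr}(HG)\le\sum_{i\le D}h_ig_i$. Minimising over each $g_i\ge0$ yields

$$\|G\|_{\rm HS}^2-2\operatorname{tr}(HG)\ge-\sum_{i\le D}(h_i)_+^2.\tag{6}$$

**Harmonic decomposition.** Let $j_m(u)=\mathbb E\cos(u\vartheta_1)$ for $\vartheta$ uniform on $S^{m-1}$. Put

$$\rho=|\phi|^2/d=|z|^2/D,\qquad\xi=\min(\rho,2)-1,\qquad J_k=j_{D+2k}(\omega|z|).$$

Decompose the function of $\theta$ inside the modulus in (1) into spherical harmonics. Let $R_k(\omega)$ be the squared norm of its degree-$k$ part, and let $R_k=\int R_k(\omega)\,w(d\omega)$. Then $\mathcal R=\sum_kR_k$.

Differentiate $\mathbb E_\theta e^{i\theta\cdot u}=j_D(|u|)$ using $j_m'(u)=-uj_{m+2}(u)/m$. For traceless symmetric $M$, this gives

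$$\mathbb E_\theta[\theta e^{i\theta\cdot u}]=\frac{i\,j_{D+2}(|u|)}{D}u,\qquad\mathbb E_\theta[\theta^\top M\theta\,e^{i\theta\cdot u}]=-\frac{j_{D+4}(|u|)}{D(D+2)}u^\top Mu.$$

Since $\mathbb E\theta_i^2=1/D$ and $\mathbb E(\theta^\top M\theta)^2=2\|M\|_F^2/(D(D+2))$,

$$\begin{aligned}R_0(\omega)&=\big(\mathbb EJ_0-(1+\alpha)e^{-\omega^2/2}\big)^2,\qquad R_1(\omega)=\frac{\omega^2}{d}\big|\mathbb E[J_1\phi]\big|^2,\\ R_2(\omega)&=\frac{\omega^4D}{2(D+2)d^2}\big\|\mathbb E[J_2\phi\phi^\top]^\circ\big\|_F^2.\end{aligned}\tag{7}$$

**Lemma 1** (Gaussian approximation)**.** *For $k=0,1,2$ and all $\omega,\rho\ge0$,*

$$(1+\omega^2\rho)\,\big|J_k-e^{-\omega^2\rho/2}\big|\le C/D.$$

*Proof.* The function $s\mapsto j_{D+2k}(\sqrt Ds)$ is the Fourier transform of the density

$$p(u)=c_{D,k}(1-u^2/D)_+^{(D+2k-3)/2}.$$

Stirling's formula gives $c_{D,k}=(2\pi)^{-1/2}(1+O(1/D))$. Let $\gamma$ be the standard normal density. For $D\ge14$, $p$ is $C^2$ and $|p|+|p''|\le C(1+u^2)e^{-u^2/4}$. On $|u|\le D^{1/8}$, the function $\log p-\log\gamma$ and its first two derivatives are $O((1+u^4)/D)$. Treating this interval and its complement separately gives $\int(|p-\gamma|+|p''-\gamma''|)\le C/D$. Take Fourier transforms at $s=\omega\sqrt\rho$. □

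The lower bound replaces $\phi$ by a bounded encoder $\psi$, whose second moment is the one that $R_2$ measures. Define

$$h(\rho)=\frac{\int\omega^4e^{-\omega^2(1+\rho)/2}\,w(d\omega)}{\int\omega^4e^{-\omega^2}\,w(d\omega)},\qquad\psi=\sqrt{h(\rho)}\,\phi,\qquad Y=1+\sqrt{d\,(|\mathbb E\xi|+\mathbb E\xi^2)}.$$

The function $h$ is smooth and positive, $h(1)=1$, and $\rho h(\rho)\le C$. In particular, $|\psi|^2\le Cd$.

If a fixed function $g$ is bounded on $[0,\infty)$, is $C^2$ on $[0,2]$ and vanishes at $1$, then $|g(\rho)-g'(1)\xi|\le C\xi^2$. Consequently,

$$|g(\rho)|\le C|\xi|,\qquad|\mathbb Eg(\rho)|\le CY^2/d.\tag{8}$$

**Lemma 2** (Lower bound for arbitrary latents)**.** *If $\mathcal L\le2\tau$, then*

$$Y^2\le C\sqrt d,\qquad\big|\|\psi\|^2-d\big|\le CY^2,\qquad|\mathbb E\psi|\le CY,\tag{9}$$

$$\frac{d^2}{\kappa}\mathcal R\ge\|G_\psi\|_{\rm HS}^2-\frac{d^2}{D}+cY^4-C\big(Y^2+\|G_\psi\|_{\rm op}\big).\tag{10}$$

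*Proof.* The hypothesis gives $\mathcal R\le4\kappa/d$.

*Degree zero.* Fix disjoint compact intervals $I_1<I_2$ in $(0,\infty)$, each of positive $w$-measure. Choose $\omega_l\in I_l$ with $R_0(\omega_l)\le R_0/w(I_l)$. Put $Z=e^{-\omega_1^2(\rho-1)/2}$ and $p=\omega_2^2/\omega_1^2$, so that $1+c\le p\le C$. By (7) and Lemma 1,

$$|\mathbb EZ-1|+|\mathbb EZ^p-1|\le C(\sqrt{R_0}+1/d).$$

We have $Z^p-1-p(Z-1)\ge c\xi^2$. For $\rho\le2$ this follows from strong convexity on a compact range of $Z$. For $\rho\ge2$ the left side increases with $\rho$, while $\xi=1$. Also $|Z-1+\omega_1^2\xi/2|\le C\xi^2$. Taking expectations in both inequalities gives

$$Y^2\le C(1+d\sqrt{R_0}).$$

This proves the first bound in (9), and also $d^2R_0\ge cY^4-C$. The second bound in (9) is (8) with $g=\rho h-1$.

*Degree one.* Choose $\omega\in I_1$ with $R_1(\omega)\le\mathcal R/w(I_1)$. Then $|\mathbb E[J_1\phi]|\le C$ by (7). Lemma 1 gives

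$$\big|e^{\omega^2/2}J_1\phi-\psi\big|\le C\sqrt d\,(|\xi|+1/D).$$

Indeed, for $\rho\le2$ both multipliers of $\phi$ are $1+O(|\xi|+1/D)$, and for $\rho>2$ both vectors have length $O(\sqrt d)$. Taking expectations proves the third bound in (9).

*Degree two.* Define $\hat h$ like $h$, with $J_2$ in place of $e^{-\omega^2\rho/2}$. Cauchy–Schwarz in $\omega$ and (7) give

$$\frac{d^2}{\kappa}R_2\ge\big\|\mathbb E[\hat h\,\phi\phi^\top]^\circ\big\|_F^2.$$

By Lemma 1, $|\hat h-h|\,|\phi|^2\le Cd/D\le C$. Thus $\mathbb E[\hat h\phi\phi^\top]$ differs from $\Sigma_\psi$ by at most $C$ in trace norm. The right side is therefore at least $\|\Sigma_\psi^\circ\|_F^2-C\|G_\psi\|_{\rm op}$. Finally,

$$\|\Sigma_\psi^\circ\|_F^2=\|G_\psi\|_{\rm HS}^2-\|\psi\|^4/D\ge\|G_\psi\|_{\rm HS}^2-d^2/D-CY^2.$$

Adding the bound on $R_0$ proves (10). □

**Lemma 3** (Upper bound)**.** *Suppose that $\mathbb E\rho=1$, that $\sigma^2=\operatorname{Var}\rho\le C/d$, and that $\mathbb E(u\cdot\phi)^4\le C$ for all unit $u$. Let $\phi'$ be an independent copy of $\phi$. Then*

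$$\frac{d^2}{\kappa}\mathcal R\le\|G_\phi\|_{\rm HS}^2-\frac{d^2}{D}+C\Big(1+d|\mathbb E\phi|^2+\sigma\sqrt{\operatorname{Var}(\phi^\top\Sigma_\phi^\circ\phi)}+\frac{\mathbb E(\phi\cdot\phi')^3}{d}\Big).\tag{11}$$

*Proof.* Write $C_\omega$ for bounds polynomial in $\omega$, which are $w$-integrable. The hypotheses give $\|\Sigma_\phi\|_{\rm op}\le C$ and $\mathbb E(\phi\cdot\phi')^4\le C\,\mathbb E|\phi|^4\le Cd^2$. For $\eta_k=J_k-e^{-\omega^2/2}$, Lemma 1 and Taylor's theorem at $\rho=1$ give

$$|\mathbb E\eta_k|\le C_\omega/d,\qquad\|\eta_k\|\le C_\omega(\sigma+1/d).$$

Hence $d^2R_0\le C$. Since $|\mathbb E[\eta_1\phi]|\le C\|\eta_1\|$, also $d^2R_1\le C(1+d|\mathbb E\phi|^2)$.

For degree two, write $\mathbb E[J_2\phi\phi^\top]=e^{-\omega^2/2}\Sigma_\phi+\mathbb E[\eta_2\phi\phi^\top]$ and expand the square in (7). The main term contributes exactly $\|\Sigma_\phi^\circ\|_F^2=\|G_\phi\|_{\rm HS}^2-d^2/D$ to $d^2R_2/\kappa$. The other two terms are controlled by

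$$\big|\mathbb E[\eta_2\,\phi^\top\Sigma_\phi^\circ\phi]\big|\le C_\omega\Big(1+\sigma\sqrt{\operatorname{Var}(\phi^\top\Sigma_\phi^\circ\phi)}\Big),$$

$$\big\|\mathbb E[\eta_2\phi\phi^\top]\big\|_F^2=\mathbb E\big[\eta_2\eta_2'(\phi\cdot\phi')^2\big]\le Cd\|\eta_2\|^2\le C_\omega.$$

For higher degrees, put $F(\theta)=\mathbb Ee^{i\omega\theta\cdot z}$ on $\mathbb R^D$. Subtract a quadratic polynomial so that the difference and its first two Euclidean derivatives have mean zero on the sphere. This changes only degrees at most two. Apply the spherical Poincaré inequality $\operatorname{Var}_\theta g\le\mathbb E_\theta|\nabla g|^2/(D-1)$ three times. With $\zeta=\phi\cdot\phi'/d=z\cdot z'/D$, we obtain

$$\sum_{k\ge3}R_k(\omega)\le\frac{\mathbb E_\theta\|\nabla^3F\|_F^2}{(D-1)^3}=\frac{\omega^6D^3}{(D-1)^3}\,\mathbb E\big[\zeta^3j_D(\omega|z-z'|)\big].$$

We have $|z-z'|^2/D=\rho+\rho'-2\zeta$ and $|j_D|\le1$. Lemma 1 therefore gives

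$$\big|j_D(\omega|z-z'|)-e^{-\omega^2}\big|\le C_\omega\big(1/d+|\xi|+|\xi'|+|\zeta|\big).$$

Now $\mathbb E\zeta^4\le Cd^{-2}$ and $\mathbb E|\zeta|^3\le Cd^{-3/2}$. Conditioning on $\phi$,

$$\mathbb E\big[|\zeta|^3|\xi|\big]\le Cd^{-3/2}\,\mathbb E\big[\rho^{3/2}|\xi|\big]\le Cd^{-3/2}(\sigma+\sigma^2)\le Cd^{-2}.$$

Since $\mathbb E\zeta^3=\|\mathbb E\phi^{\otimes3}\|_F^2/d^3\ge0$, it follows that $\sum_{k\ge3}R_k\le C(\mathbb E\zeta^3+d^{-2})$. Summing over degrees proves (11). □

**Condition (S).** An injective Borel encoder has a Borel inverse on its image, so it is predictively sufficient. Such encoders are dense in $L^2$. To see this, round any encoder to the grid $\varepsilon\mathbb Z^D$, and add $\varepsilon\iota(o)$ to its first coordinate, where $\iota$ is a Borel injection into $[0,1)$. For linear encoders with $n\le D$, injective matrices are dense. The right side of (5) is continuous in $L^2$. Its value at any limit of sufficient admissible encoders therefore bounds $(2d/\tau)\inf\mathcal L$ from above.

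**Proposition 1(b).** We apply Lemma 3 to $\phi^\star$, which is centred. Condition (M) gives $\mathbb Ef^4\le K+1$ for unit-norm $f$ in the retained span. Since $\sum_iv_i^{\star2}\le d$ and $\|\Sigma_{\phi^\star}^\circ\|_{\rm op}\le1$, it also gives

$$\sigma^2\le K/d,\qquad\operatorname{Var}(\phi^{\star\top}\Sigma_{\phi^\star}^\circ\phi^\star)\le Kd.$$

Fix $k\le r$ and set $B_{ij}=\mathbb Ef_if_jf_k$. Then $\|B\|_F^2=\operatorname{Cov}(f_k,\sum B_{ij}f_if_j)\le\sqrt K\|B\|_F$. Hence

$$\mathbb E(\phi^\star\cdot\phi^{\star\prime})^3=\sum_{i,j,k}v_i^\star v_j^\star v_k^\star(\mathbb Ef_if_jf_k)^2\le Kd.$$

The error in (11) is thus at most $C$. Also $(2/\tau)\mathcal E(\phi^\star)=2d-2\sum_iv_i^{\star2}$. The right side of (5) at $\phi^\star$ is therefore at most $(2d/\tau)\mathcal L^\star+C$, and (S) completes the proof. □

**Proposition 1(a) and (c).** Since $\mathcal L^\star\le\tau$, we may assume $\mathcal L\le2\tau$. Put $X=\|G_\psi-G^\star\|_{\rm HS}$.

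*Step 1: a comparison operator.* Let $\Pi$ project onto the constants and $P$ onto the retained modes. Set

$$\nu=(1-q_{D+1}/\tau)_+,\qquad U=G^\star-\nu P,\qquad T=(1-\nu)(I-\Pi)-U.$$

By (G), either $\nu=0$, or $r=D$ and $\nu\le(1-1/K)v_D^\star$. Hence $0\le U\le I$ and $K^{-1}(I-\Pi-P)\le T\le I$.

The operator $T$ agrees with $\mathcal Q/\tau$ on constants and on retained modes. On the rest of $\mathcal H$ it equals $(1-\nu)I\le\mathcal Q/\tau$. Thus $\mathcal E(\phi)\ge\tau\langle\phi,T\phi\rangle$ for admissible $\phi$. Because $T$ is defined on all of $L^2(\pi)$, the encoder $\psi$ need not be admissible.

*Step 2: separating large norms.* Let $S=\{\rho>2\}$, so that $1_S\le\xi^2$. Write

$$\phi-\psi=\eta\psi+e,\qquad\eta=\big(h(\rho)^{-1/2}-1\big)1_{S^c},\qquad e=(\phi-\psi)1_S.$$

By (8), $\|\eta\psi\|\le CY$ and $|\mathbb E[\eta|\psi|^2]|\le CY^2$. Also $\|1_S\psi\|\le CY$.

Define

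$$N_1=\sum_{i\le r}v_i^\star(v_i^\star-\nu)f_i^2,\qquad N_2=\sum_{i\le r}(v_i^\star-\nu)^2f_i^2.$$

Both have mean at most $d$ and, by (M), variance at most $Kd$. Separating each into its mean and its fluctuation, and using (8) and $|\xi|\le1$, gives

$$|\mathbb E[\eta N_1]|\le CY^2,\qquad\mathbb E[\xi^2N_2]\le CY^2.\tag{12}$$

*Step 3: the cross term on $S^c$.* In terms of kernels,

$$\psi(o)\cdot(U\psi)(o)=N_1(o)+\int(G_\psi-G^\star)(o,o')\,U(o,o')\,\pi(do'),$$

and $\int U(o,o')^2\pi(do')=N_2(o)$. By (12) and Cauchy–Schwarz on $\pi\otimes\pi$, $|\langle\eta\psi,U\psi\rangle|\le C(Y^2+XY)$. By (9), $|\mathbb E[\eta\psi]\cdot\mathbb E\psi|\le CY^2$. Together with Step 2,

$$|\langle\eta\psi,T\psi\rangle|\le C(Y^2+XY).\tag{13}$$

*Step 4: the terms on $S$.* The positive operator $U1_SU$ has norm at most one and trace $\mathbb E[1_SN_2]\le CY^2$. Its Hilbert–Schmidt norm is therefore at most $CY$. Writing $G_\psi=G^\star+(G_\psi-G^\star)$ gives

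$$\|1_SU\psi\|^2=\operatorname{tr}(U1_SU\,G_\psi)\le C(Y^2+XY).$$

Consequently,

$$|\langle e,T\psi\rangle|\le\|e\|\big(\|1_S\psi\|+|\mathbb E\psi|+\|1_SU\psi\|\big)\le C\|e\|\sqrt{Y^2+XY}.\tag{14}$$

Unit-norm functions in the range of $\Pi+P$ have bounded fourth moments. Hölder's inequality, applied to each coordinate of $e$, gives $\|(\Pi+P)e\|\le C\pi(S)^{1/4}\|e\|$. By (9), $\pi(S)\le Cd^{-1/2}$. For large $d_0$ we obtain $\langle e,Te\rangle\ge\|e\|^2/(2K)$. Since $0\le T\le I$,

$$\langle\phi-\psi,T(\phi-\psi)\rangle\ge\tfrac12\langle e,Te\rangle-\|\eta\psi\|^2\ge c\|e\|^2-CY^2.$$

Combine this with (13) and (14), and apply Young's inequality:

$$\langle\phi,T\phi\rangle\ge\langle\psi,T\psi\rangle+c\|e\|^2-C(Y^2+XY).\tag{15}$$

*Step 5: completing the square.* We have $T=I-G^\star-\nu(I-P)-(1-\nu)\Pi$. By (9),

$$\langle\psi,T\psi\rangle\ge d-\operatorname{tr}\big((G^\star+\nu(I-P))G_\psi\big)-CY^2.$$

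Insert this, (15) and (10) into (5), and use $\|G_\psi\|_{\rm op}\le1+X$. Subtracting (3) leaves

$$\frac{2d}{\tau}(\mathcal L-\mathcal L^\star)\ge X^2-2\nu\operatorname{tr}\big((I-P)G_\psi\big)+cY^4+c\|e\|^2-C(Y^2+XY).$$

If $\nu>0$, apply (6) with $H=G^\star+v_D^\star(I-P)$. It gives $X^2\ge2v_D^\star\operatorname{tr}((I-P)G_\psi)$. The first two terms above therefore total at least $X^2/K$, which also holds when $\nu=0$.

Finally, use $XY\le\varepsilon X^2+Y^2/(4\varepsilon)$ and then $Y^2\le\varepsilon'Y^4+1/(4\varepsilon')$, with small constants $\varepsilon,\varepsilon'$. This gives

$$\frac{2d}{\tau}(\mathcal L-\mathcal L^\star)\ge c\big(X^2+Y^4+\|e\|^2\big)-C,\tag{16}$$

which proves (a).

*Step 6: returning to $\phi$.* Under the hypothesis of (c), (16) gives $X^2+Y^4+\|e\|^2\le Cs$. Hence $\|\phi-\psi\|^2\le Cs$, and

$$\|G_\phi-G_\psi\|_{\rm HS}\le2\|G_\psi\|_{\rm op}^{1/2}\|\phi-\psi\|+\|\phi-\psi\|^2\le Cs.$$

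This proves the first bound in (4). The second follows from (9) and $|\langle\phi-\psi,\psi\rangle|\le CY^2+CY\|e\|\le Cs$.

The operator $G^\star-G_\psi$ has at most $r$ positive eigenvalues, and its trace is $O(Y^2)$. So $\|G^\star-G_\psi\|_1\le2\sqrt rX+CY^2$. Moreover,

$$\max_O\langle\psi,O\phi^\star\rangle=\|\mathbb E\psi\phi^{\star\top}\|_1=\|G_\psi^{1/2}G^{\star1/2}\|_1\ge\operatorname{tr}(G_\psi^{1/2}G^{\star1/2}).$$

It follows that

$$\min_O\|\psi-O\phi^\star\|^2\le\|G_\psi^{1/2}-G^{\star1/2}\|_{\rm HS}^2\le\|G_\psi-G^\star\|_1.$$

The last step is the inequality of Powers & Størmer (1970) for positive trace-class operators. The triangle inequality now gives the third bound in (4).

*Sharpness.* Define

$$\Psi(u)=\int\big(e^{-u\omega^2/2}-(1+\alpha)e^{-\omega^2/2}\big)^2w(d\omega).$$

Take the model of §3 with linear encoders, $n=D$, $Q=I/2$, $\alpha=0$ and $2\kappa\lambda=D/2$. Then $\tau=1$, $d=D/2$ and $\mathcal L^\star=1/2$. The latent $z=\sqrt{1-u/D}\,x$ has

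$$\mathcal L=\tfrac12(1-u/D)+\lambda\Psi(1-u/D)\le\tfrac12-(u/2-Cu^2)/D.$$

For a small constant $u>0$, this is at most $\mathcal L^\star-c\tau/d$. □

**Corollary 1.** The expression in brackets has absolute value at most

$$d^{-1/2}\big(|\phi(o)-O\phi^\star(o)|+|\phi(o_g)-O\phi^\star(o_g)|\big).$$

Square, take expectations and apply (4). □

**Proposition 2.** Here $2\kappa\lambda/D\le\tau\le1+2\kappa\lambda/D$. Thus $c\le\tau\le C$ and $cD\le d\le D$.

(a) We may assume $\mathcal L\le2\tau$. Let $\tilde\phi$ be the pointwise projection of $\phi$ onto the ball of radius $\sqrt{2d}$, and put $e=\phi-\tilde\phi$. Projection onto a convex set is firmly nonexpansive:

$$|\phi(o)-\phi(o')|^2\ge|\tilde\phi(o)-\tilde\phi(o')|^2+|e(o)-e(o')|^2.$$

Average this over two conditionally independent successors of the same history. The result is $\mathcal E(\phi)\ge\mathcal E(\tilde\phi)+\mathcal E(e)$.

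Let $\bar\psi=\psi-\mathbb E\psi$ and $G=G_{\bar\psi}$. The pointwise bound $|\tilde\phi-\psi|\le C\sqrt d|\xi|$ and (9) give

$$\|\tilde\phi-\bar\psi\|\le CY,\qquad\operatorname{tr}G=d+O(Y^2).$$

Hence $\mathcal E(\tilde\phi)\ge\mathcal E(\bar\psi)-CY\sqrt D$. Also $\|G\|_{\rm HS}\le\|G_\psi\|_{\rm HS}$, because $0\le\Sigma_{\bar\psi}\le\Sigma_\psi$. The left side of (10) is at most $4d$, which forces $\|G_\psi\|_{\rm op}\le\|G_\psi\|_{\rm HS}\le C\sqrt D$. Now (5) and (10) give

$$\frac{2d}{\tau}(\mathcal L-\mathcal L^\star)\ge\Gamma+\frac2\tau\mathcal E(e)+cY^4-CY\sqrt D\ge\Gamma+\frac2\tau\mathcal E(e)-CD^{2/3},\tag{17}$$

where

$$\Gamma=\|G\|_{\rm HS}^2-2\operatorname{tr}\big((I-\mathcal Q/\tau)G\big)+\sum_iv_i^{\star2}.$$

Inequality (6), applied on $\mathcal H$, gives $\Gamma\ge0$. This proves (a).

(b) Put $\rho_\star=|\phi^\star|^2/d$. Define $\phi^\sharp=\phi^\star/\sqrt{\rho_\star}$ on $\{\rho_\star\ge1/4\}$. On the complement, use atomlessness to make $\phi^\sharp$ conditionally uniform on the sphere of radius $\sqrt d$. Then $\phi^\sharp$ satisfies the hypotheses of Lemma 3 with $\sigma=0$.

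Chebyshev's inequality gives $\pi(\rho_\star<1/4)\le C\sigma_\star^2$. Hence $\|\phi^\sharp-\phi^\star\|\le C\sqrt d\,\sigma_\star$. Since $\phi^\star$ is centred and $\Sigma_{\phi^\star}\le I$,

$$|\mathbb E\phi^\sharp|\le\big\|\rho_\star^{-1/2}1_{\{\rho_\star\ge1/4\}}-1\big\|\le C\sigma_\star.$$

The fourth-moment bound gives $\sigma_\star\le C$ and $\mathbb E(\phi^\sharp\cdot\phi^{\sharp\prime})^3\le Cd^{3/2}$. The matrices $\Sigma_{\phi^\sharp}$ and $\Sigma_{\phi^\star}$ have bounded operator norms and differ by at most $Cd\sigma_\star$ in trace norm. Their squared Frobenius norms therefore differ by at most $Cd\sigma_\star$. So do $\mathcal E(\phi^\sharp)$ and $\mathcal E(\phi^\star)$.

The right side of (5) at $\phi^\sharp$ is thus at most $(2d/\tau)\mathcal L^\star+C(d\sigma_\star+\sqrt d)$. Density of injective encoders proves (b).

(c) By (17), $\Gamma+\mathcal E(e)\le CD\delta$. For $|u|\le1$, the map $q\mapsto q+u\chi(q)$ is nondecreasing, so it preserves the order of the spectrum. Apply (6) with $H=I-(\mathcal Q+u\chi(\mathcal Q))/\tau$, and use $(y+y')_+^2\le y_+^2+2y_+y'+y'^2$. This gives

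$$\frac{2u}{\tau}\Big(\sum_iv_i^\star\chi(q_i)-\operatorname{tr}\big(\chi(\mathcal Q)G\big)\Big)\le\Gamma+Cu^2D.$$

Choosing $u=\pm\sqrt\delta$ proves the claimed bound for $\bar\psi$.

Replacing $\bar\psi$ by $\tilde\phi$ changes the trace by at most $CY\sqrt D\le CD^{3/4}\le CD\sqrt\delta$. Because $|\chi(q)|\le q$, replacing $\tilde\phi$ by $\phi$ changes it by at most

$$2\sqrt{\mathcal E(\tilde\phi)\mathcal E(e)}+\mathcal E(e)\le CD\sqrt\delta.\qquad\square$$

**Proposition 3.** Conditions (M), (G) and (S) hold, and the encoders approximating $\phi^\star$ can be taken linear. Let $v_1\ge\dots\ge v_n$ be the eigenvalues of $W^\top W$. Then

$$\operatorname{tr}(QW^\top W)\ge\sum_ip_iv_i,$$

with equality only if the two matrices have a common orthonormal eigenbasis with this pairing of eigenvalues (Theobald, 1975). Since $z$ is Gaussian,

$$\mathcal L\ge F(v):=\frac1d\sum_ip_iv_i+\lambda\,\mathbb E\Psi(V),\qquad V=\frac Dd\sum_iv_i\theta_i^2.$$

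For every $v\in[0,\infty)^n$, the diagonal encoder $(\sqrt{v_i}x_i)_i$, padded with zeros, is predictively sufficient and has loss $F(v)$. So $\inf\mathcal L=\inf F$.

By Prop. 1, the set $\{F\le\inf F+\tau/d\}$ is bounded. The minimum is therefore attained, and the spectrum $v$ of any minimising encoder minimises $F$. Proposition 1 also gives $\max_iv_i\le C_1$ for a constant $C_1$, and $\sum_iv_i=d+O(1)$. Hence

$$\mathbb EV=1+O(1/d),\qquad\operatorname{Var}V\le2\sum_iv_i^2/d^2\le C/d.$$

The vector $(\theta_j^2)_j$ is Dirichlet with all parameters $1/2$. Weighting its law by $D\theta_i^2$ raises the $i$th parameter by one. The weighted law is that of $(1-\beta)(\theta_j^2)_j$ with $\beta$ added to coordinate $i$, where $\beta\sim\mathrm{Beta}(1,D/2)$ is independent of $\theta$. Therefore

$$d\,\partial_iF=p_i-m(v_i),\qquad m(u)=-\lambda\,\mathbb E\,\Psi'\big((1-\beta)V+\beta Du/d\big).$$

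The same function $m$ serves for every $i$.

Each derivative of $\Psi$ is bounded on $[0,\infty)$, and $\Psi''(1)=\kappa(D+2)/D+O(1/d)$. Taylor's theorem gives $\mathbb E\Psi''(V)=\Psi''(1)+O(1/d)$. Also $\mathbb E\beta=2/(D+2)$ and $\mathbb E\beta^2\le8/D^2$. Uniformly for $0\le u\le C_1$,

$$m'(u)=-\frac{\lambda D}{d}\Big(\mathbb E\beta\;\mathbb E\Psi''(V)+O\big(1/(Dd)\big)\Big)=-\tau\big(1+O(1/d)\big).$$

In particular, $m$ is strictly decreasing on this interval. Put $\tau'=m(0)$. First-order optimality requires $m(v_i)=p_i$ when $v_i>0$, and $p_i\ge\tau'$ when $v_i=0$. Thus $v_i=0$ exactly when $p_i\ge\tau'$, and

$$(\tau'-p_i)_+=\tau v_i\big(1+O(1/d)\big).\tag{18}$$

These conditions also make $v_i$ a function of $p_i$. By the equality case of the trace inequality, $W^\top W$ is the same function of $Q$, so it is diagonal.

The function $\Lambda(u)=\sum_i(u-p_i)_+$ is convex, with $\Lambda(0)=0$ and $\Lambda(\tau)=\tau d$. Hence $|\Lambda(u)-\tau d|\ge d|u-\tau|$ for $u\ge0$. Summing (18) gives $\Lambda(\tau')=\tau d+O(\tau)$, so $\tau'>0$ and $|\tau'-\tau|\le C\tau/d$. Substituting into (18) completes the proof. □

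**Proposition 4.** Two conditionally independent successors of the same history are jointly Gaussian, with standard marginals and cross-covariance $I-Q$. By Mehler's formula (Janson, 1997), the normalised Hermite products with multi-indices $(m_k)\ne0$ form an eigenbasis of $\mathcal Q$. Their eigenvalues are

$$1-\prod_k(1-p_k)^{m_k}.$$

Every nonlinear mode therefore has innovation at least $\bar p$.

(a) Nonlinear modes contribute nothing to (2) at the stated cutoff, so that cutoff is unchanged. At most $n\le D$ modes lie below it, which gives (G). The retained modes are independent standard Gaussians, which gives (M) with constant $2$. Condition (S) was verified above.

(b) Put $\ell_k=-\log(1-p_k)$. Then $\ell_1\ge1/K$ and $c(k-1)/D\le\ell_k-\ell_1\le C(k-1)/D$. The first $\lceil\sqrt{2D}\rceil$ coordinates supply at least $D$ quadratic modes. Every retained mode consequently satisfies

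$$\sum_km_k\ell_k\le2\ell_1+CD^{-1/2},$$

and has innovation at most $\bar p+CD^{-1/2}$.

For large $D$, retained modes thus have degree at most two, and the quadratic ones involve only the first $C\sqrt D$ coordinates. Gaussian hypercontractivity gives $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ for polynomials of degree at most two (Janson, 1997). Each retained mode shares a coordinate with at most $C\sqrt D$ others, and is independent of each of the rest. Hence $\operatorname{Var}|\phi^\star|^2\le CD^{3/2}$, so $\sigma_\star\le CD^{-1/4}$.

Apply Prop. 2(b), enlarging $K$ if necessary. The encoders in question then satisfy the hypothesis of Prop. 2(c) with $\delta=CD^{-1/4}$. Take $\chi(q)=(q-\bar p)_+$, for which $\sum_iv_i^\star\chi(q_i)\le CdD^{-1/2}$. Dropping the nonnegative contributions of nonlinear modes to the trace gives the claim. □
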